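\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Lyapunov exponents and the hierarchical matrix approximability\\
of inverses of convection dominated finite element matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical matrices compress the inverse of an elliptic finite element matrix at almost linear cost. When convection dominates, the clusters must be adapted to the flow, and it has remained open for which flows suitable clusters exist. We study $\PP_1$ discretizations of $-\eps\Delta+\bb\cdot\nabla+\beta$ on quasi-uniform meshes with bounded mesh P\'eclet number, where $\bb$ is smooth, divergence free and nowhere zero, and $\beta>0$ is constant. Let $\Lambda$ be the largest sum of positive Lyapunov exponents among the streamlines trapped in the domain. We show that accuracy $\delta$ is reached with $\delta^{-\Lambda/\beta-o(1)}$ coefficients for each row and column, up to logarithms and uniformly in $\eps$. Conversely, suppose that trapped streamlines avoid the boundary, that $\eps$ is below a power of $\delta$, and that any added numerical diffusion is comparably small relative to $\eps$. Then no cluster tree does better in the maximum norm for monotone schemes, and none achieves an exponent below $2\Lambda/(\Lambda+2\beta)$ in the Euclidean norm. In this setting, P\'eclet-robust approximation with subpolynomial cost for each row and column is thus possible exactly when $\Lambda=0$. If the flow is chaotic on an interior set of positive volume, the total storage at polynomial accuracy is superlinear for every cluster tree, even when zero blocks are free. This happens for three-dimensional fields arbitrarily close to a constant one.
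\end{abstract}

\end{frontmatter}

\section*{Introduction}

The inverse of an elliptic finite element matrix can be approximated by a hierarchical matrix ($\mathcal H$-matrix) whose storage is almost linear in the number $N$ of unknowns and polylogarithmic in the accuracy $\delta$. This was shown by Bebendorf and Hackbusch \cite{BH} and refined by B\"orm \cite{Borm} and by Faustmann, Melenk and Praetorius \cite{FMP}. The constants in these results deteriorate as the diffusion $\eps$ tends to zero.

For constant convection on structured grids, Le Borne \cite{LeBorne} adapted the block partition to the direction of transport. Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys \cite{Tubes} recently introduced tube clusters for variable fields. On such tubes they proved a Caccioppoli inequality independent of $\eps$ and deduced low-rank approximability of well separated interactions. They require a hyperplane that every streamline crosses exactly once, and their tubes span the whole domain, so that the analysis does not give an almost linear storage bound. They leave open the class of fields to which the approach can be extended, as well as deeper refinement of the tree and domains with holes.

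We ask for which fields \emph{any} clustering succeeds. We consider smooth, nowhere vanishing, divergence free fields, a constant reaction $\beta>0$, and quasi-uniform meshes with bounded mesh P\'eclet number. The answer depends on the largest sum $\Lambda$ of positive Lyapunov exponents of the trapped streamlines. A source is felt during a time $T\approx\beta^{-1}\log(1/\delta)$, and in that time the flow can spread one tube over $e^{\Lambda T}=\delta^{-\Lambda/\beta}$ others. The main difficulty is to prove that no other choice of clusters avoids this growth. Our results are the following.

\begin{itemize}
\item A tube cluster tree, refined down to the mesh size, reaches accuracy $\delta$ with $\delta^{-\Lambda/\beta-o(1)}$ coefficients for each row and column, up to logarithms and uniformly in $\eps$ (Theorem \ref{thm:upper}).
\item Suppose that trapped streamlines avoid the boundary, that $\eps$ is below a power of $\delta$, and that any added numerical diffusion is comparably small relative to $\eps$. Then \textbf{the exponent $\Lambda/\beta$ is optimal among all cluster trees} in the maximum norm for monotone schemes. In the Euclidean norm the exponent is at least $2\Lambda/(\Lambda+2\beta)$ (Theorem \ref{thm:lower}).
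\item In the same regime, chaos on an interior set of positive volume forces \textbf{superlinear total storage for every cluster tree} at polynomial accuracy. On the three-dimensional torus, the storage exponent is bounded below in terms of the metric entropy and above in terms of the topological entropy (Theorem \ref{thm:storage}).
\end{itemize}

The lower bounds make no assumption on the shape of the clusters or on the balance or depth of the tree. They differ in this respect from rank lower bounds for a prescribed pair of domains, such as those of Engquist and Zhao \cite{EZ} for the Helmholtz equation. We know of no earlier relation between $\mathcal H$-matrix complexity and Lyapunov exponents.

Several of our tools are classical. Exponential weights go back to Agmon and Davies \cite{Davies}, and were used for convection dominated finite elements in \cite{JNP}. Iterating a local approximation step is the method of \cite{BH}, and parabolically scaled clusters appear in \cite{BKST}. The covering argument of Lemma \ref{lem:count} is the one behind Ruelle's inequality \cite{Ruelle}. Bounding the number of neighbours of a cluster over all nested partitions is close in spirit to twin-width \cite{BKTW}.

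Section \ref{sec:setting} describes the problem and states the results. Section \ref{sec:upper} constructs the approximation and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} discusses what remains open.

\section{Problem setting}\label{sec:setting}

Let $d\ge2$ and let $\Omega$ be a bounded Lipschitz polyhedron of $\RR^d$ or the flat torus $\TT^d$. We consider
\[
-\eps\Delta u+\bb\cdot\nabla u+\beta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $0<\eps\le1$ and $\beta>0$ are constants. The field $\bb$ is $C^\infty$, divergence free and nowhere zero in a neighbourhood of $\overline\Omega$. We extend it smoothly with compact support and denote its flow by $\Phi^t$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $a(u,v)=\eps(\nabla u,\nabla v)+(\bb\cdot\nabla u+\beta u,v)$.

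Take a shape regular, quasi-uniform simplicial mesh of size $h\le h_0$, with $h_0$ a small constant. Let $\cI$ be the set of its $N\asymp h^{-d}$ interior vertices (the nodes), and let $V_h$ be spanned by their hat functions $\varphi_i$. We identify $v\in V_h$ with its nodal vector. We assume that
\begin{equation}\label{eq:peclet}
h\le P\eps
\end{equation}
for a fixed $P$. This can always be enforced by artificial diffusion, in which case $\eps$ is the modified coefficient. The discrete form is
\[
a_h(u,v)=a(u,v)+\sum_{\text{edges }ij}s_{ij}(u_i-u_j)(v_i-v_j),\qquad 0\le s_{ij}\le s_0h^{d-1}.
\]
The Galerkin method corresponds to $s_0=0$. The scheme is \emph{monotone} if $a_h(\varphi_j,\varphi_i)\le0$ for all $i\in\cI$ and all vertices $j\ne i$. On a mesh without obtuse dihedral angles this is obtained with suitable $s_{ij}$, which amounts to upwinding.

Set $A_{ij}=a_h(\varphi_j,\varphi_i)$, $m_i=\int\varphi_i$ and $M=\mathrm{diag}(m_i)$. We approximate
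\[
G=A^{-1}M,
\]
which has the same block ranks as $A^{-1}$. The Euclidean operator norm is $\|\cdot\|_2$ and the row sum norm is $\|\cdot\|_\infty$. Constants $C,c$ may depend on $\Omega,\bb,\beta,P,s_0$ and the mesh regularity, but never on $\eps,h,\delta$.

\begin{definition}
A \emph{cluster tree} is any nested sequence of partitions $\mathcal P_0=\{\cI\},\mathcal P_1,\dots$ of $\cI$. Their elements are the clusters, and a cluster may persist over several levels. An \emph{$\mathcal H$-matrix} is a matrix $H$ together with a cluster tree and a partition of $\cI\times\cI$ into \emph{leaves} $\tau\times\sigma$. Each leaf has a level $l$ such that $\tau,\sigma\in\mathcal P_l$. With $k_{\tau\sigma}=\mathrm{rank}\,H|_{\tau\times\sigma}$ and sums taken over the leaves, we set
\[
\ld(i)=\sum k_{\tau\sigma}\,(\one_\tau(i)+\one_\sigma(i)),\qquad S(H)=\sum_{i\in\cI}\ld(i),
\]
\[
Q(H)=\max_{i\in\cI}\sum\max(k_{\tau\sigma},1)\,(\one_\tau(i)+\one_\sigma(i)).
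\]
\end{definition}

Thus $S(H)\le NQ(H)$ is the total storage in factored form, with zero blocks free. The quantity $Q(H)$ is the largest cost of a row and column, every leaf being counted. It is what the usual complexity theory \cite{GH} controls: with sparsity constant $C_{\rm sp}$ and rank $k\ge1$, one has $Q\le2C_{\rm sp}k(\mathrm{depth}+1)$.

The \emph{trapped set} is $K=\{x:\Phi^tx\in\overline\Omega\text{ for all }t\in\RR\}$. For a Lyapunov regular $x\in K$, let $\chi(x)$ be the sum of its positive Lyapunov exponents \cite{BP}. For an ergodic measure $\mathfrak m$ on $K$, let $\chi(\mathfrak m)$ be its almost sure value. Let $J_t(x)$ be the product of the singular values of $D\Phi^t(x)$ that exceed $1$, which is submultiplicative along orbits. By the semi-uniform subadditive ergodic theorem \cite[Thm.~A.3]{Morris},
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{\mathfrak m}\chi(\mathfrak m)=\lim_{t\to\infty}\frac1t\log\max_KJ_t .
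\end{equation}
Since the exponents sum to zero, reversing time does not change $\Lambda$. Let $\Lambda^\circ$ be the supremum of $\chi(\mathfrak m)$ over the ergodic measures whose support is contained in $\Omega$. Empty suprema are $0$. We have $\Lambda^\circ=\Lambda$ if $K\cap\partial\Omega=\emptyset$, in particular on the torus. Finally, set
\[
\kappa_\infty(\chi)=\frac\chi\beta,\qquad \kappa_2(\chi)=\frac{2\chi}{\chi+2\beta}.
\]

\begin{thm}\label{thm:upper}
There is $c_d$, depending only on $d$, such that for all $\eta>0$ and $\delta\in(0,1/2]$ some $\mathcal H$-matrix satisfies
\[
\|G-H\|_2\le\delta,\qquad Q(H)\le C_\eta\,\delta^{-\Lambda/\beta-\eta}\log^{c_d}(N/\delta).
\]
For a monotone scheme it also satisfies $\|G-H\|_\infty\le\delta$. If $K=\emptyset$, then $Q(H)\le C\log^{c_d}(N/\delta)$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $*\in\{2,\infty\}$, and assume that the scheme is monotone if $*=\infty$. For every $\eta>0$ there are $\delta_\eta,C_\eta>0$ such that, if
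\begin{equation}\label{eq:regime}
\delta\le\delta_\eta,\qquad \eps+s_0h/\eps\le\delta^{C_\eta},
\end{equation}
then every $\mathcal H$-matrix with $\|G-H\|_*\le\delta$ satisfies
\[
Q(H)\ge\delta^{-\kappa_*(\Lambda^\circ)+\eta}/\log^2N .
\]
\end{thm}

\begin{thm}\label{thm:storage}
\emph{(i)} Let $\chi_0>0$. Suppose that $\chi(x)\ge\chi_0$ on a set of positive volume of points whose orbits stay in a compact subset of $\Omega$. For every $\eta>0$ there are $c,\delta_\eta,C_\eta>0$ such that, under \eqref{eq:regime}, every $\mathcal H$-matrix with $\|G-H\|_2\le\delta$ satisfies
\[
S(H)\ge cN\,\delta^{-\kappa_2(\chi_0/3)+\eta}/\log^2N .
\]
\emph{(ii)} Let $\Omega=\TT^3$ and let $h_{\rm top}$ be the topological entropy of $\Phi^1$. There is $C$ such that, if $\eps\log^{C}(N/\delta)\le\delta^C$, the matrix of Theorem \ref{thm:upper} satisfies
\[
S(H)\le C_\eta N\,\delta^{-h_{\rm top}/\beta-\eta}\log^{c_d}(N/\delta).
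\]
\end{thm}

On the torus, Ruelle's inequality \cite{Ruelle} shows that (i) applies with $\chi_0$ equal to the metric entropy of the normalized volume, whenever that entropy is positive.

\begin{cor}\label{cor:main}
Consider the Galerkin method with $\eps\asymp h\to0$ and Euclidean accuracy $h^\gamma$, where $\gamma>0$ is fixed.
\begin{itemize}
\item[(a)] If $K\cap\partial\Omega=\emptyset$, this accuracy can be reached with $Q=N^{o(1)}$ if and only if $\Lambda=0$.
\item[(b)] Under the hypothesis of Theorem \ref{thm:storage}(i), it requires $S\ge N^{1+c}$ for some $c>0$ and all small $h$.
\end{itemize}
\end{cor}

\begin{proof}
Use Theorem \ref{thm:upper} with $\delta=h^\gamma$. For the lower bounds take $\delta=h^{\gamma'}$, with $\gamma'\le\gamma$ so small that \eqref{eq:regime} holds.
\end{proof}

For monotone schemes with $K\cap\partial\Omega=\emptyset$, the two bounds on $Q$ match. For instance, if $\eps=h^{1/2}$ and $\delta=\exp(-\sqrt{\log N})$, the least value of $Q$ at accuracy $\delta$ in the maximum norm is $\delta^{-\Lambda/\beta+o(1)}$.

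\section{Approximation by tube clusters}\label{sec:upper}

Let $(u,v)_h=\sum m_iu_iv_i$. In this section operator norms refer to $\|\cdot\|_h$, and they are equivalent to $\|\cdot\|_2$. We have $\|v\|\le\|v\|_h\le C\|v\|$ and $\|v\|_h^2\le\|v\|^2+Ch^2\|\nabla v\|^2$. By \eqref{eq:peclet} and $h\le h_0$, it follows that
\[
a_h(v,v)\ge\tfrac\eps2\|\nabla v\|^2+\beta\|v\|_h^2 .
\]
For $\nu\ge1$ define
\[
R_\nu=\nu(A+\nu M)^{-1}M,\qquad w_\nu=\sqrt{\eps/\nu},\qquad \ell_\nu=\max(1/\nu,w_\nu).
\]
The matrices $R_\nu$ and $G$ commute, and
\begin{equation}\label{eq:contraction}
\|G\|\le1/\beta,\qquad \|R_\nu\|\le\nu/(\nu+\beta),\qquad w_\nu\|\nabla R_\nu f\|\le\sqrt2\,\|f\|_h .
\end{equation}
For a monotone scheme, $M^{-1}A$ has nonpositive off-diagonal entries and row sums at least $\beta$. The first two bounds then also hold for $\|\cdot\|_\infty$. Summing a geometric series gives
\begin{equation}\label{eq:geometric}
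G(I-R_\nu^m)=\nu^{-1}\textstyle\sum_{j=1}^mR_\nu^j .
\end{equation}

\subsection{P\'eclet-uniform localization}

A \emph{broken orbit} is a finite succession of forward orbit arcs contained in $\overline\Omega$ and of jumps. Its \emph{duration} is the total time along the arcs, and its \emph{defect} is the total length of the jumps.

\begin{lem}\label{lem:local}
There is $C_0\ge2$ with the following property. Let $q\ge1$, $m\ge C_0^2q$, $h\le w_\nu$ and $\sigma,\tau\subset\cI$. Suppose that no broken orbit from $\sigma$ to $\tau$ has duration at most $(m+C_0\sqrt{mq})/\nu$ and defect at most $2mw_\nu$. Then $\|\one_\tau R_\nu^j\one_\sigma\|\le e^{-q}$ for $0\le j\le m$.
\end{lem}

\begin{proof}
Let $\psi$ be $g$-Lipschitz with $gh\le1$, and suppose that $\bb\cdot\nabla\psi\le\alpha$ a.e.\ in $\Omega$. We first prove
\begin{equation}\label{eq:agmon}
\sum_{i,j}A_{ij}e^{\psi_i-\psi_j}v_iv_j\ge-(\alpha+C\eps g^2)\|v\|_h^2 .
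\end{equation}
The skew part of $A$ is $B_{ij}=(\bb\cdot\nabla\varphi_j,\varphi_i)=O(h^{d-1})$, and its symmetric part has entries $O(\eps h^{d-2})$. Split the exponential into $\cosh$ and $\sinh$. Up to $O(\eps g^2\|v\|^2)$, the left side of \eqref{eq:agmon} is then
\[
a_h(v,v)+\sum B_{ij}(\psi_i-\psi_j)v_iv_j ,
\]
where $j$ may run over all vertices. Replacing $v_j$ by $v_i$ costs $O(gh\|v\|\|\nabla v\|)$ and turns the sum into $-(\bb\cdot\nabla\psi_h,\omega)$. Here $\psi_h$ is the nodal interpolant of $\psi$ and $\omega=\sum v_i^2\varphi_i\ge0$. We have $\int\omega=\|v\|_h^2$ and $\|\nabla\omega\|_{L^1}\le C\|v\|\|\nabla v\|$, so
\[
-(\bb\cdot\nabla\psi_h,\omega)=-(\bb\cdot\nabla\psi,\omega)+(\psi_h-\psi,\bb\cdot\nabla\omega)\ge-\alpha\|v\|_h^2-Cgh\|v\|\|\nabla v\|.
\]
By \eqref{eq:peclet}, $Cgh\|v\|\|\nabla v\|\le\eps\|\nabla v\|^2+C\eps g^2\|v\|^2$, and \eqref{eq:agmon} follows. Consequently $\|e^\psi R_\nu e^{-\psi}\|\le\nu/(\nu-\alpha-C\eps g^2)$ whenever the denominator is positive.

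Now take $\theta=\sqrt{q/m}\le1/C_0$, $\alpha=\theta\nu$ and $g=\theta/w_\nu$. Let $\psi(y)$ be the infimum of $\alpha\cdot\text{duration}+g\cdot\text{defect}$ over the broken orbits from $\sigma$ to $y$. This function has the two properties above. It vanishes on $\sigma$ and is at least $\theta m+C_0q$ on $\tau$. Hence
\[
\|\one_\tau R_\nu^j\one_\sigma\|\le(1-\theta-C\theta^2)^{-m}e^{-\theta m-C_0q}\le e^{(C'-C_0)q},
\]
where $C'$ does not depend on $C_0$ once $C_0$ is large. We take $C_0\ge C'+1$.
\end{proof}

\subsection{Local approximation}

Fix a small $\rho>0$. Choose finitely many charts $\Psi_a(s,z)=\Phi^s(x_a+z)$, with $z\in\bb(x_a)^\perp$, that are bi-Lipschitz on a cube much larger than $[0,\rho)^d$. Choose Borel sets $\Omega_a\subset\Psi_a([0,\rho)^d)$ that partition $\overline\Omega$.

Given $w\le\ell\le\rho$, round both numbers down to the form $2^{-k}\rho$. An \emph{$(\ell,w)$-box} is the image under some $\Psi_a$ of a dyadic cell of $[0,\rho)^d$ with length $\ell$ in $s$ and side $w$ in $z$. Its cluster is the set of nodes of $\Omega_a$ that it contains. The $(\rho,w)$-boxes are local versions of the tubes of \cite{Tubes}.

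The set $\mathcal B(x;\ell,w)=\{\Phi^sy:|s|\le\ell,\ |y-x|\le w\}$ meets $O(1)$ such boxes. Let $k\ge1$ with $k\ell\le C$. By Gronwall's lemma, a broken orbit of duration at most $k\ell$ and defect at most $kw$ that starts or ends in a given box stays in one set $\mathcal B(x;Ck\ell,Ckw)$. Therefore
\begin{equation}\label{eq:neighbours}
\text{such orbits join a given $(\ell,w)$-box to at most $Ck^{d+1}$ others.}
\end{equation}

\begin{lem}\label{lem:rank}
There is $c_0\in(0,\rho]$ with the following property. Let $q\ge1$, $m\ge C_0^2q$, $\nu\ge m^2$ and $h\le c_0w_\nu$. Let $\tau$ be the cluster of a $(c_0\ell_\nu,c_0w_\nu)$-box. Then $\one_\tau R_\nu^m$ is within $Cme^{-q}$ of a matrix of rank at most $Cm^{d+2}$.
\end{lem}

\begin{proof}
Let $u=R_\nu f$ with $\|f\|_h=1$, extended by zero. We claim that
\begin{equation}\label{eq:translation}
\|u\circ\Phi^s-u\|_{L^2}^2\le C\sqrt{c_0}\qquad\text{for }|s|\le c_0\ell_\nu .
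\end{equation}
If $\ell_\nu=w_\nu$, this follows from \eqref{eq:contraction}. Suppose that $\ell_\nu=1/\nu$. Test the equation for $u$ with the Scott--Zhang interpolant \cite{SZ} of $v\in H^1_0(\Omega)$. Using \eqref{eq:contraction} and $h\le P\eps=P\nu w_\nu^2$, we obtain
\[
|(\bb\cdot\nabla u,v)|\le C\nu(\|v\|+w_\nu\|\nabla v\|).
\]
Set $U=u|u|$, so that $\|\nabla U\|_{L^1}\le C/w_\nu$. For Lipschitz $\theta$ the function $v=|u|\theta$ lies in $H^1_0(\Omega)$, whence
\[
\Big|\int(\bb\cdot\nabla U)\theta\Big|\le C\nu(\|\theta\|_{L^\infty}+w_\nu\|\nabla\theta\|_{L^\infty}).
\]
Given $|\theta|\le1$, let $\theta_r$ be its mollification at scale $r=\sqrt{c_0}\,w_\nu$. Apply the gradient bound on $U$ to $\theta-\theta_r$. Apply the last inequality to $\theta_r\circ\Phi^{-s'}$ and integrate in $s'$. This gives
\[
\Big|\int(U\circ\Phi^s-U)\theta\Big|\le Cr/w_\nu+C|s|\nu(1+w_\nu/r)\le C\sqrt{c_0}.
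\]
Since $|x-y|^2\le2\,\big|x|x|-y|y|\big|$ for real $x,y$, \eqref{eq:translation} follows.

On $\Omega_a$, let $\bar u$ be the mean of $u\circ\Psi_a$ over the cell of the box containing the point. Set $(\Pi u)_i=m_i^{-1}(\bar u,\varphi_i)$. Then $\|\Pi\|\le C$. We use \eqref{eq:translation} in the variable $s$ and Poincar\'e's inequality in $z$, and find
\[
\|u-\Pi u\|_h\le Cc_0^{1/4}+C(c_0w_\nu+h)\|\nabla u\|\le1/2
\]
for small $c_0$. Thus $E=(I-\Pi)R_\nu$ has norm at most $1/2$. Moreover,
\[
R_\nu^m=E^m+\sum_{j=0}^{m-1}R_\nu^j\,\Pi R_\nu E^{m-1-j}.
\]
Let $\tau^+$ be the set of nodes from which $\tau$ is reached with duration at most $2m/\nu$ and defect at most $2mw_\nu$. By Lemma \ref{lem:local}, replacing $\one_\tau R_\nu^j\Pi$ by $\one_\tau R_\nu^j\one_{\tau^+}\Pi$ costs $Ce^{-q}$. Since $m\ell_\nu\le1$, \eqref{eq:neighbours} shows that $\one_{\tau^+}\Pi$ has rank at most $Cm^{d+1}$. Finally, $\|E^m\|\le2^{-m}\le e^{-q}$.
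\end{proof}

\subsection{Partitioning}

\begin{lem}\label{lem:count}
For $\eta>0$, $T\ge0$ and $w\le\rho$, broken orbits of duration at most $T$ and defect at most $w$ join a given $(\rho,w)$-box to at most $C_\eta e^{(\Lambda+\eta)T}$ others, in either direction. If $K=\emptyset$, the number is bounded.
\end{lem}

\begin{proof}
We treat forward orbits, the other case being symmetric. By \eqref{eq:Lambda} there is $T_1$ such that $J_{T_1}\le e^{(\Lambda+\eta/4)T_1}$ on a neighbourhood $U$ of $K$. By compactness there are $r,T_2>0$ such that every point whose orbit stays within $r$ of $\Omega$ for $|t|\le T_2$ belongs to $U$. By submultiplicativity, $J_t\le Ce^{(\Lambda+\eta/4)t}$ along every orbit arc that stays within $r$ of $\Omega$. Here $C$ depends on $\eta$.

Fix a large $T_0$ and put $w'=Ce^{LT_0}w$, where $L$ is the Lipschitz constant of $\bb$. We may assume that $w$ is small in terms of $\eta$, since otherwise there are at most $C_\eta$ boxes altogether.

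Suppose that a broken orbit of duration $T_0$ and defect at most $w$ starts in the ball $B(y,w')$. Then the orbit of $y$ stays within $r$ of $\Omega$ up to time $T_0$. All such broken orbits end within $2w'$ of the ellipsoid $\Phi^{T_0}y+D\Phi^{T_0}(y)B(0,w')$. Their end points are therefore covered by $C(d)J_{T_0}(y)\le e^{(\Lambda+\eta/2)T_0}$ balls of radius $w'$, if $T_0$ is large enough.

Broken orbits issued from the given box that last at least $\rho$ all pass through one ball of radius $Cw$ within that time. By induction, their positions a time $jT_0$ later are covered by $e^{(\Lambda+\eta/2)jT_0}$ balls of radius $w'$. From each such ball, at most $C_\eta$ boxes are reached within time $T_0$. We conclude by summing over $j\le T/T_0$. If $K=\emptyset$, arcs staying within $r$ of $\Omega$ have bounded duration, and the induction stops after boundedly many steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
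With large constants $C_1,C_2$, set
\[
p=\log(N/\delta),\quad q=C_1p,\quad m=\lceil C_0^2q\rceil,\quad \mu=m^2,\quad n=\lceil(1+\mu/\beta)\log(C_2/\delta)\rceil\ge\mu .
\]
If $h>c_0w_\mu$, then \eqref{eq:peclet} gives $N\le C\mu^d$, and we take $H=G$ with a single leaf. Assume now that $h\le c_0w_\mu$. By \eqref{eq:contraction}, the matrix $G'=G(I-R_\mu^n)$ is within $\delta/2$ of $G$ in $\|\cdot\|_2$, and also in $\|\cdot\|_\infty$ for a monotone scheme. Put
\[
T=(n+C_0\sqrt{nq})/\mu\le\beta^{-1}\log(1/\delta)+C,\qquad W=2nw_\mu .
\]

Below the root, the tree has two kinds of levels.
\begin{itemize}
\item The \emph{tube levels} consist of the $(\rho,w)$-boxes, first for $w=\rho$ and then for $w=\rho/2,\rho/4,\dots$ as long as $w\ge W$. A block $\tau\times\sigma$ is admissible if no broken orbit from $\sigma$ to $\tau$ has duration at most $T$ and defect at most $W$.
\item The \emph{fine levels} consist of the $(c_0\ell_\nu,c_0w_\nu)$-boxes, for $\nu=\mu,4\mu,16\mu,\dots$ as long as $h\le c_0w_\nu$. Admissibility is defined in the same way with the thresholds $2m/\nu$ and $2mw_\nu$.
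\end{itemize}
There are $O(p)$ levels, and every cluster has at most $C\mu n^{d-1}$ sons. At the last level $w_\nu\le Ch$ and $1/\nu=w_\nu^2/\eps\le Ch$, so clusters contain $O(1)$ nodes. We subdivide inadmissible blocks recursively, and set $H=G'$ on those that remain at the last level.

On an admissible leaf of a tube level, \eqref{eq:geometric} and Lemma \ref{lem:local} show that $G'$ has norm at most $ne^{-q}$. There we set $H=0$. On an admissible leaf $\tau\times\sigma$ of the fine level $\nu$, we use
\[
G'=\nu^{-1}\textstyle\sum_{j=1}^mR_\nu^j+R_\nu^mG-R_\mu^mR_\mu^{n-m}G .
\]
The first term has norm at most $e^{-q}$ on the leaf, by Lemma \ref{lem:local}. Lemma \ref{lem:rank} applies to the other two, since $\tau$ is contained in a cluster of level $\mu$. We obtain a block of rank at most $Cm^{d+2}$ with error $Cme^{-q}$. Every entry of $G'-H$ is thus $O(ne^{-q})$, and both norms of $G'-H$ are at most $\delta/2$ if $C_1$ is large.

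By \eqref{eq:neighbours}, a cluster of a fine level belongs to at most $Cm^{d+1}$ inadmissible blocks. By Lemma \ref{lem:count}, a cluster of a tube level belongs to at most $C_\eta e^{(\Lambda+\beta\eta)T}\le C_\eta\delta^{-\Lambda/\beta-\eta}$ of them, and to boundedly many if $K=\emptyset$. Every leaf is a son of an inadmissible block. Multiplying by the number of sons, the rank and the number of levels, all polynomial in $p$, gives the bound on $Q(H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:storage}(ii)]
The leaves of the tube levels are zero. Hence $\ld(i)$ is at most a polynomial in $p$ times the number of inadmissible blocks, at the last tube level, that involve the cluster of $i$. The width $w\asymp W$ of this level satisfies $w\le e^{-CT}$ by hypothesis. We count the boxes reached by forward orbits, the backward count being the same.

Let $x\in\mathrm{supp}\,\varphi_i$ and $y=\Phi^{-1}x$. After adding an initial arc, the broken orbits start within $Cw$ of $y$. Up to a final arc of duration at most $1$, they have an integer duration $j\le T+2$ and defect at most $Cw$. By Taylor's formula, they end within $w$ of $\Phi^jy+CwE_j$. Here $E_j$ is the convex hull of the ellipsoids $D\Phi^{j-l}(\Phi^ly)B(0,1)$ for $0\le l\le j$.

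The projection of $E_j$ onto $\bb(\Phi^jy)^\perp$ is a symmetric convex set containing the unit disc. The number of boxes reached is at most a constant times its area. This area is at most $C$ times the maximum, over $l,l'$ and unit vectors $e,e'$, of
\[
\big|\det\big(\bb(\Phi^jy),D\Phi^{j-l}e,D\Phi^{j-l'}e'\big)\big|=\big|\det\big(\bb(\Phi^ly),e,D\Phi^{l-l'}e'\big)\big|\le C\|D\Phi^{l-l'}(\Phi^{l'}y)\|.
\]
The equality holds because the flow preserves $\bb$ and volume.

For a $C^\infty$ map $F$ of a compact manifold, the exponential growth rate of the integral of the norm of the full exterior power of $DF^k$ equals the topological entropy \cite{Yomdin,Kozlovski}. Applied to $\Phi^{\pm1}$, this gives $\int\|D\Phi^k\|\le C_\eta e^{(h_{\rm top}+\beta\eta/2)|k|}$. We sum over $j,l,l'$ and integrate over $x$, using volume preservation once more, and obtain the bound on $S(H)$.
\end{proof}

\section{Lower bounds for arbitrary cluster trees}\label{sec:lower}

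We construct a random sequence of nodes that follows one streamline, in steps of duration $t$. We then show that an accurate $\mathcal H$-matrix must place most steps in small nonzero leaves, and that this is incompatible with the stretching of the flow.

Throughout, $x$ is a Lyapunov regular point whose orbit stays in a compact subset of $\Omega$, and $\chi=\chi(x)>0$. The number $n$ of steps is fixed and $t\to\infty$. Constants may depend on $n$. We assume that
\begin{equation}\label{eq:small}
\eps+s_0h/\eps\le e^{-C_\star t},
\end{equation}
where $C_\star$ is chosen after all other constants.

\subsection{A Gaussian model along a streamline}

Let $\Psi(s,z)=\Phi^s(x+z)$ for small $z\in\bb(x)^\perp\simeq\RR^{d-1}$. We have $\partial_s\Psi=\bb\circ\Psi$. The Jacobian $\mathsf j(z)\asymp1$ does not depend on $s$, and $\Psi$ is injective on every $s$-interval of length $3\rho$.

Let $\mathsf B(s):\bb(x)^\perp\to\bb(\Phi^sx)^\perp$ be $D\Phi^s(x)$ followed by orthogonal projection. The $zz$-block of the inverse metric $(D\Psi^TD\Psi)^{-1}$ at $z=0$ is $\sfa(s)=\mathsf B(s)^{-1}\mathsf B(s)^{-T}$. It satisfies $\sfa(s)\le e^{C|s-s'|}\sfa(s')$. Define
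\[
\Sigma(s,s')=2\eps\int_s^{s'}\sfa,\qquad v(s,s')=\det\Sigma(s,s')^{1/2}.
\]
By Oseledets' theorem \cite{BP}, there is a fixed basis in which $\sfa(s)$ lies between $e^{\pm o(s)}\mathrm{diag}(e^{-2\lambda_ks})$. The $\lambda_k$ are the transverse exponents, and they sum to zero. Hence, for fixed $0\le i<j$,
\begin{equation}\label{eq:oseledets}
v(it,jt)=\eps^{(d-1)/2}e^{o(t)}\prod_k\max(e^{-\lambda_kit},e^{-\lambda_kjt})=\eps^{(d-1)/2}e^{(j-i)\chi t+o(t)}.
\end{equation}

For $0\le i<n$, put $\Sigma_i=\Sigma(it,(i+1)t)$. Let $\mathcal T_i$ be the tiling of $\RR^{d-1}$ by lattice translates of $\Sigma_i^{1/2}[0,1)^{d-1}$. Let $Z_r$ be the ball of radius $r=\sqrt\eps\,e^{C_3t}$ in $\RR^{d-1}$, with $C_3$ so large that all tiles have diameter less than $r/n$.

Draw $z_0$ uniformly in $Z_r$. Then draw $z_{i+1}$ uniformly in the tile of $\mathcal T_i$ that contains $z_i$. Draw $s_i$ uniformly in $I_i=[it,it+\rho]$, and let $\xi_i$ be the node $k$ with probability $\varphi_k(\Psi(s_i,z_i))$. All draws are made with independent randomness. Set
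\[
N_0=|Z_r|h^{-d},\qquad n_i=v(it,(i+1)t)\,h^{-d}.
\]
Let $\cI_i$ be the set of nodes whose hat function does not vanish identically on $\Psi(I_i\times Z_{2r})$. Then $\xi_i\in\cI_i$ and $|\cI_i|\le CN_0$.

Each step preserves Lebesgue measure, so $z_i$ has density at most $1/|Z_r|$. The transition density of step $i$ is at most $C$ times the Gaussian of covariance $\Sigma_i$. Convolving these Gaussians, we get for $i<j$
\begin{equation}\label{eq:spread}
\PP(\xi_i=k)\le\frac C{N_0},\qquad \PP(\xi_i=k,\ \xi_j=l)\le\frac{Ch^d}{N_0\,v(it,jt)} .
\end{equation}
We call $x$ \emph{nonreturning} if $|\Phi^sx-x|>\eps^{1/4}$ for all $1\le s\le2t$.

\begin{lem}\label{lem:model}
Fix $C'>0$ and $i<n$. For large $C_\star$ and $t$ there is a matrix $\Gamma\ge0$, indexed by $\cI\times\cI_i$, such that:
\begin{itemize}
\item[(a)] $\|G|_{\cI\times\cI_i}-\Gamma\|_2\le e^{-C't}$;
\item[(b)] $\Gamma_{jk}\ge ce^{-\beta t}/n_i$ whenever $\PP(\xi_{i+1}=j,\ \xi_i=k)>0$;
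\item[(c)] if $x$ is nonreturning, then $\|\Gamma|_{\cI_{i+1}\times\cI_i}\|_2\le Ce^{-\beta t}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $f\in V_h$ have its nodal values supported in $\cI_i$. Let $\tilde f=f\circ\Psi$ on $[it-\rho,it+2\rho]\times Z_{3r}$, and $\tilde f=0$ elsewhere. The solution of
\[
\partial_s\tilde u-\eps\,\mathrm{div}_z(\sfa(s)\nabla_z\tilde u)+\beta\tilde u=\tilde f
\]
that vanishes for $s<it-\rho$ is
\[
\tilde u(s)=\int_{s'<s}e^{-\beta(s-s')}\,\mathcal N_{\Sigma(s',s)}*\tilde f(s')\,ds',
\]
where $\mathcal N_\Sigma$ is the centred Gaussian density. Take $T'=C_4t$ and $r'=\sqrt\eps\,e^{C_5t}\ge3r$. Let $\vartheta$ be a standard cut-off, equal to $1$ on $\{s\le T',|z|\le r'\}$ and supported in $\{s\le T'+1,|z|\le2r'\}$. Define
\[
w=\vartheta\tilde u,\qquad u(y)=\sum_{\Psi(s,z)=y}w(s,z),\qquad (\Gamma f)_j=m_j^{-1}(u,\varphi_j).
\]
The sum has $O(t)$ terms, and $u\in H^1_0(\Omega)$ by \eqref{eq:small}. Clearly $\Gamma\ge0$.

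For (b), the supports of $\varphi_j$ and $\varphi_k$ pull back to sets of diameter at most $he^{Ct}$. This is much less than the shortest axis of a tile, which is at least $\sqrt\eps\,e^{-Ct}$. The two sets meet the same tile, at times close to $(i+1)t$ and $it$, and for such times $\Sigma(s',s)\asymp\Sigma_i$. The kernel is therefore at least $ce^{-\beta t}/v(it,(i+1)t)$ on their product, which gives (b).

For (c), suppose that a point of the support of $w$ with $s\le(i+1)t-2$ is mapped into the support of some $\varphi_j$, $j\in\cI_{i+1}$. Then $|\Phi^{s'}x-x|\le r'e^{Ct}\le\eps^{1/4}$ for some $s'\in[1,2t]$, which is excluded. So only $s>(i+1)t-2$ contributes. There $\|\tilde u(s)\|_{L^2}\le Ce^{-\beta(s-it)}\|f\|$, and (c) follows.

To prove (a), normalize $\|f\|=1$ and write $\tn v^2=\eps\|\nabla v\|^2+\|v\|^2$. On $\{s\le T'+1\}$ we have $e^{-Ct}\le\sfa\le e^{Ct}$. The Fourier transform in $z$ and Young's inequality in $s$ give
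\begin{equation}\label{eq:regularity}
\|w\|+\|\partial_sw\|+\sqrt\eps\,\|\nabla_zw\|+\eps\|\nabla_z^2w\|\le e^{Ct},
\end{equation}
with norms in $L^2(ds\,dz)$. The cut-off adds to the equation a residual $\varrho$ with
\[
\|\varrho\|\le Ce^{-\beta(T'-nt)}+e^{Ct}\sqrt\eps/r' ,
\]
where $C$ does not depend on $C_5$. Choosing first $C_4$ and then $C_5$, we make $\|\varrho\|\le e^{-(C'+2)t}$.

Let $v\in V_h$ and $\tilde v=v\circ\Psi$, and let $\mathsf g$ be the inverse metric. Changing variables and using the equation for $w$,
\[
a(u,v)-(f,v)=\int\varrho\,\tilde v\,\mathsf j+\eps\int\big[\mathsf j\,\mathsf g\nabla w\cdot\nabla\tilde v-\sfa\nabla_zw\cdot\nabla_z(\mathsf j\tilde v)\big].
\]
We claim that the second integral contributes at most $\sqrt\eps\,e^{Ct}\tn v$. For the $zz$-terms this follows from \eqref{eq:regularity} and $|\mathsf g_{zz}-\sfa|\le r'e^{Ct}$. For the terms containing $\partial_sw$ or $\nabla\mathsf j$, it follows from \eqref{eq:regularity} directly. The remaining terms have the form $\eps\int k\,\partial_zw\,\partial_s\tilde v$ with a smooth coefficient $k$. They are handled by the identity
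\[
\int k\,\partial_zw\,\partial_s\tilde v=\int k\,\partial_sw\,\partial_z\tilde v+\int w\,(\partial_sk\,\partial_z\tilde v-\partial_zk\,\partial_s\tilde v).
\]

Next let $w_1$ be the mollification of $w$ in $s$ at scale $\sqrt\eps$, and let $w_2=w-w_1$. By \eqref{eq:regularity}, $\|w_1\|_{H^2}\le e^{Ct}/\eps$ and $\|w_2\|\le\sqrt\eps\,e^{Ct}$. Interpolation in $z$ then gives $\|\nabla w_2\|\le e^{Ct}\eps^{-1/4}$. By \eqref{eq:peclet}, the Scott--Zhang interpolant $u_h$ of $u$ satisfies
\[
\|u-u_h\|+h\|\nabla(u-u_h)\|\le e^{Ct}h\,\eps^{-1/4}.
\]
Integrating the convection term by parts, we get $|a(u-u_h,v)|\le e^{Ct}\eps^{1/4}\tn v$. We also have
\[
|(a_h-a)(u_h,v)|\le e^{Ct}(s_0h/\eps)\tn v,\qquad |(f,v)_h-(f,v)|\le Ch\|\nabla v\|\le C\sqrt\eps\,\tn v .
\]
Since $a_h(Gf,v)=(f,v)_h$, coercivity yields
\[
\|Gf-u_h\|\le e^{-(C'+1)t}+e^{Ct}(\eps^{1/4}+s_0h/\eps).
\]
Finally, $\|\Gamma f-u\|\le Ch\|\nabla u\|\le\sqrt\eps\,e^{Ct}$. Together with \eqref{eq:small}, this proves (a).
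\end{proof}

\subsection{Most steps lie in small nonzero leaves}

Fix $*\in\{2,\infty\}$, a number $\chi_1>0$ and $0<\kappa<\kappa_*(\chi_1)$. Set
\begin{equation}\label{eq:parameters}
t=\frac\kappa{\chi_1}\log\frac1\delta,\qquad D=\frac{\delta^{-\kappa}}{\log^2N}\le e^{\chi_1t}.
\end{equation}
With this choice, \eqref{eq:small} is a condition of the form \eqref{eq:regime}. The inequality $\kappa<\kappa_*(\chi_1)$ means that, as $\delta\to0$,
\begin{equation}\label{eq:threshold}
\delta e^{\beta t}\to0\quad\text{if }*=\infty,\qquad\qquad \delta e^{\beta t}\sqrt D\log N\to0\quad\text{if }*=2.
\end{equation}

Let $H$ be an $\mathcal H$-matrix with $\|G-H\|_*\le\delta$. Let $\cJ$ be the set of nodes $k\in\bigcup_i\cI_i$ with $\ld(k)\le D$. Given $V>0$, call a cluster \emph{small} if it contains at most $V$ nodes of $\cJ$. Call a leaf \emph{good} if $H$ is nonzero on it and both its clusters are small.

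\begin{lem}\label{lem:good}
The probability that $\xi_i,\xi_{i+1}\in\cJ$ and that $(\xi_{i+1},\xi_i)$ is not in a good leaf is at most
\[
o(1)+Ce^{\beta t}\,\|H|_{\cI_{i+1}\times\cI_i}\|_*\,Dn_i/V .
\]
\end{lem}

\begin{proof}
Let $X_{jk}=\PP(\xi_{i+1}=j,\ \xi_i=k)$. By \eqref{eq:spread}, the entries of $X$ are at most $C/(N_0n_i)$, and its row and column sums are at most $C/N_0$. In particular $\|X^T\|_*\le C/N_0$.

Given the tile $\mathfrak t\in\mathcal T_i$ that contains $z_i$, the nodes $\xi_i$ and $\xi_{i+1}$ are independent. Hence $X=\sum_{\mathfrak t}p_{\mathfrak t}q_{\mathfrak t}^T$, with $p_{\mathfrak t}(j)=\PP(\xi_{i+1}=j\mid\mathfrak t)$ and $q_{\mathfrak t}(k)=\PP(\xi_i=k,\ \mathfrak t)$. We have $|p_{\mathfrak t}|^2\le C/n_i$ and $|q_{\mathfrak t}|^2\le Cn_i/N_0^2$, and at most $CN_0/n_i$ tiles occur. So $\sum|p_{\mathfrak t}||q_{\mathfrak t}|\le C/n_i$.

Let $Y$ be the restriction of $X$ to the pairs of $\cJ\times\cJ$ that are not in a good leaf. We bound its nuclear norm $\|Y\|_{\rm nuc}$. Order $\cI$ so that every cluster is an interval, and hence a disjoint union of $O(\log N)$ dyadic intervals. A row $j\in\cJ$ meets at most $D$ good leaves. Let $\alpha_j$ be the indicator vector of the dyadic intervals that make up their column clusters. Let $\gamma_k$ be the indicator vector of the dyadic intervals that contain $k$. Then $\alpha_j\cdot\gamma_k$ is the indicator of the union of the good leaves, and $|\alpha_j||\gamma_k|\le C\sqrt D\log N$. Entrywise multiplication of $pq^T$ by $(\alpha_j\cdot\gamma_k)$ gives nuclear norm at most $|p||q|\max|\alpha_j|\max|\gamma_k|$. Since $\sqrt D\log N\ge1$,
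\begin{equation}\label{eq:nuclear}
\|Y\|_{\rm nuc}\le C\sqrt D\log N/n_i .
\end{equation}

Let $\pi=\sum Y_{jk}$ be the probability to be estimated. Take $\Gamma$ from Lemma \ref{lem:model}, with $C'=\beta+\chi_1$. In the Frobenius product,
\[
ce^{-\beta t}\pi/n_i\le\langle\Gamma,Y\rangle=\langle\Gamma-G,Y\rangle+\langle G-H,Y\rangle+\langle H,Y\rangle .
\]
The first term is $o(e^{-\beta t}/n_i)$ by \eqref{eq:nuclear}. If $*=2$, the second is at most $\delta\|Y\|_{\rm nuc}$. If $*=\infty$, it is at most $|\cI_{i+1}|\,\delta\max X_{jk}\le C\delta/n_i$. In both cases it is $o(e^{-\beta t}/n_i)$ by \eqref{eq:threshold}.

Only the nonzero leaves having a cluster that is not small contribute to the third term. Summing $\ld$ over $\cJ$ shows that their ranks add up to at most $D|\cJ|/V\le CDN_0/V$. The contribution of such a leaf is the trace of the product of a submatrix of $H|_{\cI_{i+1}\times\cI_i}$, of rank at most $k_{\tau\sigma}$, with a submatrix of $X^T$. A trace is bounded by the rank times the spectral radius. So this contribution is at most $k_{\tau\sigma}\|H|_{\cI_{i+1}\times\cI_i}\|_*\,C/N_0$, and the lemma follows.
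\end{proof}

\subsection{The cost of a row and column}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\kappa:=\kappa_*(\Lambda^\circ)-\eta>0$. Choose a regular point $x$ in the support of an ergodic measure supported in $\Omega$, and a number $\chi_1<\chi=\chi(x)$, such that $\kappa<\kappa_*(\chi_1)$. Use the parameters \eqref{eq:parameters}, and suppose that $Q(H)\le D$. Then $\cJ=\bigcup_i\cI_i$, and every row or column meets at most $D$ leaves.

Put $C_6=2\chi+\beta+1$. Fix $n>2C_6/(\chi-\chi_1)$ and take
\[
V=e^{C_6t}\eps^{(d-1)/2}h^{-d}.
\]
We have $\|H\|_*\le C$ by \eqref{eq:contraction}. By Lemma \ref{lem:good} and \eqref{eq:oseledets}, all $n$ steps lie in good leaves with probability $1-o(1)$. Let $l_i$ be the level of the leaf that contains $(\xi_{i+1},\xi_i)$. For $j\ge1$, let $\theta_j$ be the cluster containing $\xi_j$ at the level $\bar l_j=\min(l_0,\dots,l_{j-1})$.

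We claim that, given $\xi_0$, the pair $(\theta_j,\bar l_j)$ has at most $D^j$ possible values. This is clear for $j=1$. Given $(\theta_j,\bar l_j)$, fix a node $k\in\theta_j$. There are two cases.
\begin{itemize}
\item If $l_j\le\bar l_j$, the column cluster of the leaf of step $j$ contains $\theta_j$. So this leaf meets column $k$, and $\theta_{j+1}$ is its row cluster.
\item If $l_j>\bar l_j$, the block $\theta_{j+1}\times\theta_j$ contains the leaf of step $j$. It is therefore a union of leaves of level at least $\bar l_j$. One of them meets column $k$, and $\theta_{j+1}$ is the ancestor at level $\bar l_j$ of its row cluster.
\end{itemize}
In both cases $(\theta_{j+1},\bar l_{j+1})$ is determined by $(\theta_j,\bar l_j)$ and one of the at most $D$ leaves that meet column $k$. This proves the claim.

Suppose that all steps lie in good leaves, and let $l_i$ be the least of their levels. Then $\theta_{i+1}$ is the row cluster of a good leaf, so it is small. Thus $(\xi_0,\xi_{i+1})$ belongs to a deterministic set of at most $CN_0VD^{i+1}$ pairs. Running the same argument backwards, $(\xi_i,\xi_n)$ belongs to a deterministic set of at most $CN_0VD^{n-i}$ pairs.

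One of the numbers $i+1$ and $n-i$ is at least $n/2$. Call it $j$. By \eqref{eq:spread} and \eqref{eq:oseledets}, the corresponding event has probability at most
\[
\exp\big(C_6t-j(\chi-\chi_1)t+o(t)\big)=o(1).
\]
Summing over the $n$ values of $i$, all steps lie in good leaves with probability $o(1)$. This is a contradiction for small $\delta$.
\end{proof}

\subsection{The total storage}

Zero leaves are now free, so the preceding count is not available. Instead we use that a node is both the target of one step and the source of the next, and that the tiles of these two steps have very different shapes.

\begin{proof}[Proof of Theorem \ref{thm:storage}(i)]
We may assume that $\kappa:=\kappa_2(\chi_0/3)-\eta>0$. Choose $\chi_1<\chi_0/3$ with $\kappa<\kappa_2(\chi_1)$. Use \eqref{eq:parameters} with $*=2$ and $n=2$. By Egorov's theorem there is a set $F$ of positive volume with the following properties. The orbits of $F$ stay in a fixed compact subset of $\Omega$, we have $\chi(x)\ge\chi_0$ on $F$, the asymptotics \eqref{eq:oseledets} are uniform on $F$, and $\|\mathsf B(s)\|\ge2$ on $F$ for all large $s$.

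\emph{Most points of $F$ are nonreturning.} Suppose that $x\in F$ returns. Taking a multiple of the return time, we find $s\in[t,2t]$ with $|\Phi^sx-x|\le\omega:=\eps^{1/4}e^{Ct}$. Choose a unit vector $e\perp\bb(x)$ with $|\mathsf B(s)e|\ge2$. The derivative of
\[
(\lambda,s)\mapsto\Phi^s(x+\lambda e)-(x+\lambda e)
\]
at $\lambda=0$ has columns $(D\Phi^s-I)e$ and $\bb(\Phi^sx)$. The first has a component of length at least $1$ orthogonal to the second. So both singular values are at least $e^{-Ct}$, while second derivatives are at most $e^{Ct}$.

Cover $F\times[t,2t]$ by $e^{Ct}$ cubes so small that this derivative is nearly constant on each. In such a cube, the points $x$ that admit a return within $\omega$ meet each line parallel to $e$ in a set of diameter at most $\omega e^{Ct}$. The returning points thus have volume at most $\eps^{1/4}e^{Ct}=o(1)$.

\emph{Each nonreturning point detects expensive nodes.} We claim that for such $x\in F$ and small $\delta$,
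\begin{equation}\label{eq:heavy}
\textstyle\sum_{i=0}^2\PP(\ld(\xi_i)>D)\ge1/10 .
\end{equation}
Suppose not. By Lemma \ref{lem:model}(a),(c) and \eqref{eq:threshold}, $\|H|_{\cI_{i+1}\times\cI_i}\|_2\le Ce^{-\beta t}$ for $i=0,1$. Fix $0<\zeta<\chi_0-3\chi_1$ and take
\[
V=D\,e^{(\chi+\zeta)t}\eps^{(d-1)/2}h^{-d},\qquad\chi=\chi(x).
\]
By Lemma \ref{lem:good}, with probability at least $4/5$ the three nodes are in $\cJ$ and both steps lie in good leaves. In that case, let $\Theta$ be the intersection of $\cJ$ with the largest small cluster containing $\xi_1$. The possible sets $\Theta$ are disjoint, and each has at most $V$ elements.

For $i=0,1$, let $\pi_i$ be the law of the node drawn from a uniform point of $I_1\times\mathfrak t_i$, where $\mathfrak t_i$ is the tile of $\mathcal T_i$ containing $z_1$.

Given $\xi_0$ and $\mathfrak t_0$, the node $\xi_1$ has law $\pi_0$. If $\xi_0\in\cJ$, at most $D$ good leaves meet column $\xi_0$. The probability that $\xi_1\in\tau\cap\cJ$ for the row cluster $\tau$ of one of them with $\pi_0(\tau\cap\cJ)<c/D$ is therefore at most $c$.

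The same holds for $\pi_1$ and the column clusters of the good leaves that meet row $\xi_2$, with $Cc$ in place of $c$. Indeed $\xi_1$ and $\xi_2$ are independent given $\mathfrak t_1$, the density of $z_1$ is at most $1/|Z_r|$, and all tiles that occur lie in $Z_{2r}$.

For a small constant $c$ we conclude that, with probability at least $1/2$,
\[
\pi_0(\Theta)\ge c/D\quad\text{and}\quad\pi_1(\Theta)\ge c/D .
\]
Now draw $\xi'$ and $\xi''$ independently from $\pi_0$ and $\pi_1$. They both belong to $\Theta$ with probability at least $c^2/(2D^2)$. On the other hand, their transverse coordinates are joined through $z_1$ by one step of each tiling. As in \eqref{eq:spread}, every value of $(\xi',\xi'')$ has probability at most $Ch^d/(N_0v(0,2t))$. At most $CN_0V$ pairs of nodes lie in a common set $\Theta$. Hence
\[
\frac{c^2}{2D^2}\le\frac{CVh^d}{v(0,2t)}=D\,e^{(\zeta-\chi)t+o(t)} .
\]
This contradicts $D\le e^{\chi_1t}$ and proves \eqref{eq:heavy}.

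\emph{Averaging.} A given point belongs to $\Psi(I_i\times Z_{2r})$ only if $x$ lies within $2r$ of a certain orbit arc of duration $\rho$. These $x$ form a set of volume at most $C|Z_r|$. Therefore $\int_F\PP(\xi_i=k)\,dx\le Ch^d$ for every node $k$. Integrating \eqref{eq:heavy} over the nonreturning points shows that at least $cN$ nodes satisfy $\ld(k)>D$. Thus $S(H)\ge cND$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Suppose, as in \cite{Tubes}, that some hyperplane is crossed transversally and exactly once by every streamline. Then $K=\emptyset$, because a nonempty compact invariant set contains a recurrent orbit, and such an orbit would cross the hyperplane again. Under the assumptions of Section \ref{sec:setting}, the storage is $O(N\log^{c_d}(N/\delta))$ uniformly in $\eps$.

In dimension two, the only transverse exponent vanishes by incompressibility. Hence $\Lambda=0$ for all the fields we consider, including recirculating flows in domains with holes.
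\end{example}

\begin{example}
In cylindrical coordinates, and for $\lambda>0$, take
\[
\bb=e_\theta+\lambda\Big(\frac{r^2-1}{2r}\,e_r-z\,e_z\Big).
\]
Let $\Omega$ be a polyhedral ring that contains the circle $\{r=1,z=0\}$ and whose closure avoids the axis. Along orbits, $r^2-1$ grows like $e^{\lambda t}$ and $z$ decays like $e^{-\lambda t}$. So $K$ is this circle and $\Lambda=\Lambda^\circ=\lambda$. By Corollary \ref{cor:main}(a), one hyperbolic closed streamline already rules out a P\'eclet-robust polylogarithmic bound on $C_{\rm sp}k(\mathrm{depth}+1)$. Since $K$ has volume zero, we make no such claim about $S$.
\end{example}

\begin{example}
Berger and Turaev \cite{BT} proved that an area preserving surface diffeomorphism with a nonhyperbolic periodic point is a $C^\infty$ limit of area preserving diffeomorphisms with positive metric entropy. Apply this to the identity of $\TT^2$. Join the identity to the perturbed map by a short area preserving isotopy that is stationary near its ends, and let $\boldsymbol u$ be its generator. Then $\bb=(1,\boldsymbol u(x_1,\cdot))$ is a field on $\TT^3$ that is arbitrarily $C^\infty$-close to $(1,0,0)$ and satisfies the hypothesis of Theorem \ref{thm:storage}(i). In the setting of Corollary \ref{cor:main}, the constant field admits storage $N^{1+o(1)}$, whereas $\bb$ requires $N^{1+c}$ for some $c>0$, whatever the cluster tree.
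\end{example}

\section{Conclusion}\label{sec:conclusion}

For the fields and discretizations considered here, the approximability of the inverse by hierarchical matrices is governed by the stretching along trapped streamlines. Without exponential stretching, tube clusters refined to the mesh size give storage $N^{1+o(1)}$ at polynomial accuracy, uniformly in the P\'eclet number. With exponential stretching in the interior, every cluster tree pays a power of $1/\delta$ in the regime \eqref{eq:regime}. For monotone schemes in the maximum norm, and when trapped streamlines avoid the boundary, the exponent is exactly $\Lambda/\beta$.

Several questions remain. In the Euclidean norm our exponents $2\Lambda/(\Lambda+2\beta)$ and $\Lambda/\beta$ agree only to first order in $\Lambda/\beta$, and we do not know the true value. For the total storage, we do not decide the case of positive topological entropy with zero metric entropy. Stagnation points, compressible fields and unbounded mesh P\'eclet numbers are not covered. The upper bounds assert the existence of an approximation and do not analyse an algorithm for computing it. Finally, the lower bounds concern the inverse itself. They do not exclude cheaper nested-basis or factored representations, such as the $\mathcal H$-LU factorization.

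\end{document}
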